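\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Feas}{Feas}
\DeclareMathOperator{\Opt}{Opt}

\begin{document}

\title{A Short Convergence Proof for PDHG \\ with Adaptive Primal and Dual Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal-dual hybrid gradient method tolerates infinitely many large changes of its step sizes. Fercoq proved that if the steps are changed by reciprocal factors $r$ and $1/r$, and only after the squared residual has been reduced by a factor $\delta<1/r$, then the feasibility and optimality gaps tend to zero. We give a short proof of this theorem from textbook convex analysis. The subgradient inequality shows that after $l$ changes, both gaps are at most a constant times $r^{l/2}$ times the residual. It then suffices to distinguish between finitely and infinitely many changes. No smoothed duality gap is needed. In a second part, we derive a convergence speed from the same bound and treat the V\~u-Condat form of the method under the same condition $\delta r<1$.
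\end{abstract}

\section{Introduction}

The practical speed of the Primal-Dual Hybrid Gradient method (PDHG)~\cite{CP11} depends heavily on the ratio of its two step sizes, so it is tempting to tune this ratio during the run. The difficulty for the analysis is that the norm in which an iteration is nonexpansive moves with the step sizes. The usual answer is to require summable changes. This is done for variable metric splitting in~\cite{CV14} and for residual balance in~\cite{GLY15,CDE24}.

Fercoq~\cite{Fer24} replaced this requirement by a safeguard: a change of fixed amplitude is allowed whenever the residual has decreased enough. The step sizes need not converge, or even stay bounded, and yet the feasibility and optimality gaps vanish \cite[Theorem~1]{Fer24}. The only proof we know of is the original one. It first combines a geometric bound on the residual with a second bound, obtained by a weighted summation over all past step sizes. It then transfers the result to the smoothed duality gap using~\cite{Fer22}, maximizes over the number of changes, and returns to the two gaps by a lemma of~\cite{TAFC20}.

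We show here that the weighted summation, the smoothed gap and the maximization can all be left out. We keep two observations from~\cite{Fer24}: after $l$ changes, the residual is $O(\delta^{l/2})$ and the distance to a saddle point is $O(r^{l/2})$. The subgradient inequality turns them directly into a bound $O((\delta r)^{l/2})$ on both gaps. This proves the theorem when $l\to\infty$. In the remaining case, the step sizes are eventually constant.

The tools are classical. Bounding an objective error by residuals is the basis of the usual stopping criterion for ADMM~\cite[Section~3.3]{BPC11} and of the last iterate estimates in~\cite{DY16} and \cite[Corollary~1]{LY22}. The distinction between finitely and infinitely many successful tests is used for safeguarded iterations in a fixed norm in~\cite[Section~5]{GFB16}. Our contribution is to show that these arguments suffice when the norm changes without bound. We prove every property of PDHG that we use, including nonexpansiveness.

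Section~\ref{sec:setting} describes the setting and Section~\ref{sec:proof} contains the whole proof. As in~\cite{Fer24}, it is written for the Tri-PD form of PDHG. Section~\ref{sec:more}, on which the theorem does not depend, gives a convergence speed and covers the V\~u-Condat form. The separate result of~\cite{Fer24} on the randomized method PURE-CD is not considered here.

\section{Problem, notation and adaptive algorithm}
\label{sec:setting}

Let $A\in\mathbb R^{m\times n}$, let $f$ and $g$ be proper, convex and lower semicontinuous, and let $f_2$ be convex with an $L_f$-Lipschitz gradient. We write $h=f+f_2$ and study the problem
\[
P^*=\min_{x\in\mathbb R^n} h(x)+g(Ax).
\]
For $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, set
\[
F_0(z)=(\partial f(x)+A^\top y)\times(\partial g^*(y)-Ax),\qquad F(z)=F_0(z)+(\nabla f_2(x),0).
\]
The operator $F_0$ is monotone, being a subdifferential plus a skew-symmetric linear map. As in~\cite{Fer24}, we assume that there is a saddle point $z_*=(x_*,y_*)$, that is $0\in F(z_*)$, and that $g$ is $M$-Lipschitz on its domain, which is then closed. The feasibility and optimality gaps are
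\[
\Feas(x)=\dist(Ax,\dom g),\qquad \Opt(x)=h(x)+g\big(\proj_{\dom g}(Ax)\big)-P^*.
\]

We use the following standard facts~\cite{BC11}. We have $\partial g^*=(\partial g)^{-1}$. Proximal operators and projections are nonexpansive, and $b=\prox_\varphi(a)$ if and only if $a-b\in\partial\varphi(b)$. Finally, the Baillon-Haddad inequality states that
\[
\|\nabla f_2(x)-\nabla f_2(x')\|^2\le L_f\langle\nabla f_2(x)-\nabla f_2(x'),x-x'\rangle.
\]

\subsection{Tri-PD algorithm}

Step sizes $\tau,\sigma>0$ are called admissible if $\gamma:=\sigma\tau\|A\|^2<1$ and $\tau L_f<2$. One iteration of Tri-PD~\cite{LP18} maps $z$ to $Tz$ through an intermediate point $\bar z=(\bar x,\bar y)$:
\[
\bar x=\prox_{\tau f}\big(x-\tau\nabla f_2(x)-\tau A^\top y\big),\qquad
\bar y=\prox_{\sigma g^*}(y+\sigma A\bar x),\qquad
Tz=\big(\bar x+\tau A^\top(y-\bar y),\ \bar y\big).
\]
Let $V=\diag(\tau^{-1}I,\sigma^{-1}I)$ and $\|z\|_V^2=\langle Vz,z\rangle$. The residual at $z$ is $e(z)=\|z-Tz\|_V$. The characterization of the proximal operator gives $\bar z_*=Tz_*=z_*$ and, for every $z$,
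\begin{equation}
V(z-Tz)-(\nabla f_2(x),0)\in F_0(\bar z).
\label{eq:inclusion}
\end{equation}
Moreover, $\|Tz-\bar z\|_V^2\le\sigma^{-1}\|y-\bar y\|^2$, and $y-\bar y$ is the dual component of both $z-Tz$ and $z-\bar z$. With the triangle inequality, this gives
\begin{equation}
\|Tz-\bar z\|_V\le e(z),\qquad \tfrac12 e(z)\le\|z-\bar z\|_V\le 2e(z).
\label{eq:compare}
\end{equation}

\subsection{Fercoq's adaptive step sizes}
\label{sec:rule}

Iteration $k$ uses admissible step sizes $(\tau_k,\sigma_k)$, with matrix $V_k$, to compute $\bar z_{k+1}$ and $z_{k+1}$ from $z_k$. We denote
\[
e_k=\|z_{k+1}-z_k\|_{V_k},\qquad R_k=\|z_k-z_*\|_{V_k}.
\]
Fix $r>1$ and $\delta\in(0,1)$. The run is divided into finitely or infinitely many phases, which start at iterations $0=s_0<s_1<\cdots$. The step sizes are constant in each phase. When a new phase starts, one of them is multiplied by $r$ and the other is divided by $r$, so that $\gamma$ never changes. The safeguard is
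\begin{equation}
e_{t_{l+1}}^2\le\delta\, e_{t_l}^2\qquad\text{for all $l\ge1$ such that $s_{l+1}$ exists},
\label{eq:safeguard}
\end{equation}
where the residual is recorded either always just before a change ($t_l=s_l-1$) or always just after it ($t_l=s_l$).

Both conventions occur in~\cite{Fer24}, so we treat both. The second is the inequality from which the original proof starts. The first follows from the test in \cite[Algorithm~4]{Fer24}, which asks for the stronger inequality $e_{t_{l+1}}\le\delta e_{t_l}$. Thus our setting contains the method to which the theorem refers, namely \cite[Algorithm~5]{Fer24} without warm-up ($\alpha_0=0$). Its spectral radius estimates only select the times and directions of the changes, which we leave arbitrary.

\section{Convergence of the adaptive algorithm}
\label{sec:proof}

\subsection{Study of one iteration}

We fix admissible step sizes. The first lemma is known, see for instance~\cite[Lemma~2]{Fer22}.

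\begin{lemma}
\label{lem:nonexp}
The map $T$ is nonexpansive for $\|\cdot\|_V$. Moreover, with $\lambda=\frac14\min(1-\tau L_f/2,\,1-\gamma)>0$,
\[
\|Tz-z_*\|_V^2+\lambda\, e(z)^2\le\|z-z_*\|_V^2\qquad\text{for all } z.
\]
\end{lemma}

\begin{proof}
Let $\Delta$ denote the difference between the values of a quantity at two starting points. Put $(u,v)=\Delta z-\Delta\bar z$ and $G=\Delta\nabla f_2(x)$, so that $\Delta Tz-\Delta\bar z=(\tau A^\top v,0)$. By \eqref{eq:inclusion}, the monotonicity of $F_0$ and the Baillon-Haddad inequality,
\[
\langle V(\Delta z-\Delta Tz),\Delta\bar z\rangle\ge\langle G,\Delta x-u\rangle\ge\frac{\|G\|^2}{L_f}-\|G\|\|u\|\ge-\frac{L_f}4\|u\|^2.
\]
(If $L_f=0$, then $G=0$ and the final bound still holds.) Expanding the squares, we get
\begin{align}
\|\Delta z\|_V^2-\|\Delta Tz\|_V^2
&=2\langle V(\Delta z-\Delta Tz),\Delta\bar z\rangle+\|(u,v)\|_V^2-\|\Delta Tz-\Delta\bar z\|_V^2\label{eq:expand}\\
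&\ge\frac{1-\tau L_f/2}{\tau}\|u\|^2+\frac{1-\gamma}{\sigma}\|v\|^2\ \ge\ 4\lambda\|(u,v)\|_V^2.\notag
\end{align}
Hence $T$ is nonexpansive. For the starting points $z$ and $z_*$ we have $(u,v)=z-\bar z$, and \eqref{eq:compare} gives the second claim.
\end{proof}

The next lemma takes the place of the smoothed gap.

\begin{lemma}
\label{lem:gaps}
For all $z$,
\[
\Feas(\bar x)+|\Opt(\bar x)|\le\Big(15\,\|z-z_*\|_V+\frac{1+M+\|y_*\|}{\sqrt\sigma}\Big)\,e(z).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:inclusion}, the vector $q=(p,d)=V(z-Tz)+(\nabla f_2(\bar x)-\nabla f_2(x),0)$ belongs to $F(\bar z)$. With $w=A\bar x+d$, this means that $p-A^\top\bar y\in\partial h(\bar x)$ and $\bar y\in\partial g(w)$. Likewise, $-A^\top y_*\in\partial h(x_*)$ and $y_*\in\partial g(Ax_*)$. Adding the subgradient inequalities of $h$ and $g$, at $(x_*,Ax_*)$ for the lower bound and at $(\bar x,w)$ for the upper bound, we obtain
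\[
0\le h(\bar x)+g(w)-P^*-\langle y_*,d\rangle\le\langle q,\bar z-z_*\rangle.
\]
Since $w\in\dom g$, both $\Feas(\bar x)$ and $\|\proj_{\dom g}(A\bar x)-w\|$ are at most $\|d\|$. Therefore
\begin{equation}
\Feas(\bar x)+|\Opt(\bar x)|\le\|q\|_{V^{-1}}\|\bar z-z_*\|_V+(1+M+\|y_*\|)\|d\|.
\label{eq:certificate}
\end{equation}
Finally, $\|d\|=\|y-\bar y\|/\sigma\le e(z)/\sqrt\sigma$. By \eqref{eq:compare} and Lemma~\ref{lem:nonexp}, which implies $e(z)\le2\|z-z_*\|_V$,
\[
\|q\|_{V^{-1}}\le e(z)+\tau L_f\|z-\bar z\|_V\le5e(z),\qquad
\|\bar z-z_*\|_V\le e(z)+\|Tz-z_*\|_V\le3\|z-z_*\|_V.\qedhere
\]
\end{proof}

The last lemma compares the residuals before and after a change. The theorem needs it only for the convention $t_l=s_l-1$.

\begin{lemma}
\label{lem:change}
Let primes refer to admissible step sizes $(\tau',\sigma')=(r^{\pm1}\tau,r^{\mp1}\sigma)$. Then $e'(z)\le Ke(z)$ for all $z$, where $K=4r^{5/2}$.
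\end{lemma}

\begin{proof}
If $b=\prox_{\mu\varphi}(a-\mu c)$, then also $b=\prox_{\mu'\varphi}\big(b+\frac{\mu'}{\mu}(a-b)-\mu'c\big)$, since both equalities mean that $(a-b)/\mu-c\in\partial\varphi(b)$. This is the classical resolvent identity. For $\mu'=r^{\pm1}\mu$, nonexpansiveness then gives
\begin{equation}
\|\prox_{\mu'\varphi}(a-\mu'c')-b\|\le(r-1)\|a-b\|+r\mu\|c'-c\|.
\label{eq:prox}
\end{equation}
Thus $\|\bar x'-\bar x\|\le(r-1)\|x-\bar x\|$ and $\|\bar y'-\bar y\|\le(r-1)\big(\|y-\bar y\|+r\sigma\|A\|\|x-\bar x\|\big)$. As $\gamma<1$, this yields $\|\bar z'-\bar z\|_V\le(r^2-1)\|z-\bar z\|_V$. By \eqref{eq:compare} and $V'\preceq rV$,
\[
e'(z)\le2\sqrt r\,\|z-\bar z'\|_V\le2r^{5/2}\|z-\bar z\|_V\le Ke(z).\qedhere
\]
\end{proof}

\subsection{The convergence theorem}

As in~\cite{Fer24}, the gaps are evaluated at the points $\bar x_k$, which lie in $\dom f$.

\begin{theorem}[Theorem~1 in \cite{Fer24}]
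\label{thm:main}
Consider the algorithm of Section~\ref{sec:rule}. If $\delta r<1$, then $\Feas(\bar x_k)\to0$ and $\Opt(\bar x_k)\to0$.
\end{theorem}

\begin{proof}
Let $l$ be the index of the phase that contains iteration $k$. By Lemma~\ref{lem:nonexp}, an iteration does not increase the distance to $z_*$ in the current norm, and a change of step sizes multiplies this norm by at most $\sqrt r$. Hence $R_k\le r^{l/2}R_0$. We also have $\sigma_k\ge r^{-l}\sigma_0$. Lemma~\ref{lem:gaps} thus gives a constant $C$, independent of $k$, such that
\begin{equation}
\Feas(\bar x_{k+1})+|\Opt(\bar x_{k+1})|\le C\,r^{l/2}e_k.
\label{eq:key}
\end{equation}

If there are finitely many phases, then $l$ is eventually constant. Summing the inequality of Lemma~\ref{lem:nonexp} over the last phase gives $\sum_k e_k^2<\infty$, so the right-hand side of \eqref{eq:key} tends to $0$.

Otherwise, $l\to\infty$. By nonexpansiveness, $e_k$ does not increase within a phase. By nonexpansiveness and Lemma~\ref{lem:change}, $e_{s_l}\le Ke_{s_l-1}$. So, in either convention, \eqref{eq:safeguard} gives for $l\ge1$
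\begin{equation}
e_k\le e_{s_l}\le Ke_{t_l}\le K\delta^{(l-1)/2}e_{t_1}.
\label{eq:decay}
\end{equation}
The right-hand side of \eqref{eq:key} is then $O((\delta r)^{l/2})$, which tends to $0$.
\end{proof}

\begin{remark}
The condition $\delta r<1$ cannot be relaxed if the directions of the changes are arbitrary. Take $n=m=1$, $A=1/2$, $f(x)=x^2/2$, $f_2=g=0$, $z_0=(1,0)$ and $\tau_k=1/\sigma_k=r^{-k}$. Then $y_k=0$, $\bar x_{k+1}=x_{k+1}=x_k/(1+\tau_k)$ and $e_k^2=\tau_kx_{k+1}^2$. The safeguard holds with $\delta=1/r$. However, $x_k\to\prod_{j\geq0}(1+r^{-j})^{-1}>0$, so the optimality gap does not vanish.
\end{remark}

\section{Extensions}
\label{sec:more}

In this section, $C$ denotes a constant that may change from line to line but does not depend on the iteration.

\subsection{Convergence speed}

A rate follows if we combine \eqref{eq:key} with a second bound on the residual, as is done in~\cite{Fer24}.

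\begin{proposition}
\label{prop:rate}
Under the assumptions of Theorem~\ref{thm:main}, both gaps are $O(k^{-\theta/2})$, where
\[
\theta=\frac{\log(1/(\delta r))}{\log(r/\delta)}\in(0,1).
\]
\end{proposition}

\begin{proof}
Since $\tau_k\in\tau_0r^{\mathbb Z}$ and $\tau_kL_f<2$, we have $\sup_k\tau_kL_f<2$. So Lemma~\ref{lem:nonexp} holds with a single $\lambda>0$ for the whole run. Let $k$ be in phase $l$. Summing phase by phase gives
\[
\sum_{j\le k}e_j^2\le\frac1\lambda\sum_{i\le l}R_{s_i}^2\le Cr^l.
\]
Moreover, $e_k\le K^2e_j$ for all $j\le k$. This is clear if $j$ is in phase $l$. If $j$ is in phase $i<l$, then $e_k\le Ke_{t_l}\le Ke_{t_{i+1}}\le K^2e_{s_{i+1}-1}\le K^2e_j$. Hence $e_k^2\le Cr^l/(k+1)$. As \eqref{eq:decay} holds whatever the number of phases, we get
\[
r^le_k^2\le C\min\Big((\delta r)^l,\frac{r^{2l}}{k+1}\Big)\le C\,(\delta r)^{l(1-\theta)}\Big(\frac{r^{2l}}{k+1}\Big)^{\theta}=\frac{C}{(k+1)^{\theta}}.
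\]
We conclude by \eqref{eq:key}.
\end{proof}

In~\cite{Fer24}, the order $k^{-\theta/2}$ is obtained for the smoothed gap, and a square root is lost in passing to the feasibility and optimality gaps. The direct argument avoids this loss.

\subsection{V\~u-Condat algorithm}

The iteration of V\~u and Condat~\cite{Vu13,Con13} is
\[
\bar y=\prox_{\sigma g^*}(y+\sigma Ax),\qquad
\bar x=\prox_{\tau f}\big(x-\tau\nabla f_2(x)-\tau A^\top(2\bar y-y)\big),\qquad Tz=\bar z.
\]
Step sizes are now admissible if $\gamma+\tau L_f/2<1$. Residuals and distances are measured by
\[
\|z\|_V^2=\|z\|_D^2+2\langle Ax,y\rangle,\qquad D=\diag(\tau^{-1}I,\sigma^{-1}I).
\]
It is stated in~\cite{Fer24}, without details, that this form can be handled similarly. One point needs care: because of the cross term, a change of step sizes can multiply the norm by much more than $\sqrt r$. We show that along the iterates, the excess is controlled by the residual.

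\begin{proposition}
Theorem~\ref{thm:main} and Proposition~\ref{prop:rate} also hold for the V\~u-Condat algorithm.
\end{proposition}

\begin{proof}
The inclusion \eqref{eq:inclusion} holds with the new $T$ and $V$, and $(1-\sqrt\gamma)D\preceq V\preceq2D$. We first check the three lemmas, with other constants.

In Lemma~\ref{lem:nonexp}, the last term of \eqref{eq:expand} vanishes, and minimizing over $v$ shows that $\|(u,v)\|_V^2\ge(1-\gamma)\|u\|^2/\tau$. The lemma follows with $\lambda=1-\frac{\tau L_f}{2(1-\gamma)}>0$. This is again bounded away from $0$ along the run, because $\tau_k\in\tau_0r^{\mathbb Z}$.

In Lemma~\ref{lem:gaps}, the proof of \eqref{eq:certificate} is unchanged. The equivalence of $V$ and $D$ gives $\|q\|_{V^{-1}}\le Ce(z)$ and $\sqrt\sigma\|d\|\le Ce(z)$. Also $\|\bar z-z_*\|_V\le\|z-z_*\|_V$. So the lemma holds up to a constant factor.

In Lemma~\ref{lem:change}, we apply \eqref{eq:prox} to the dual step first. We find
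\[
\|\bar y'-\bar y\|\le(r-1)\|y-\bar y\|,\qquad
\|\bar x'-\bar x\|\le(r-1)\big(\|x-\bar x\|+2r\tau\|A\|\|y-\bar y\|\big).
\]
Hence $\|z-\bar z'\|_D\le2r^2\|z-\bar z\|_D$, and the lemma holds with some $K\geq1$ that depends only on $r$ and $\gamma$. In particular, \eqref{eq:decay} holds and $(e_k)$ is bounded.

It remains to prove that $R_k\le Cr^{l/2}$ in phase $l$. Let $k=s_{l+1}-1$ and $(\xi,\eta)=z_{k+1}-z_*$, so that $\|(\xi,\eta)\|_{V_k}\le R_k$. With the vector $d$ of iteration $k$, we have $Ax_{k+1}+d\in\partial g^*(y_{k+1})$ and $Ax_*\in\partial g^*(y_*)$. By monotonicity of $\partial g^*$,
\[
-\langle A\xi,\eta\rangle\le\langle d,\eta\rangle\le Ce_kR_k.
\]
Since $D_{k+1}\preceq rD_k$, we deduce that
\[
R_{k+1}^2\le r\|(\xi,\eta)\|_{V_k}^2-2(r-1)\langle A\xi,\eta\rangle\le rR_k^2+Ce_kR_k.
\]
As $R_k\le R_{s_l}$ and $(e_k)$ is bounded, it follows that $R_{s_{l+1}}\le\sqrt r\,R_{s_l}+C$. Because $r>1$, this recursion gives $R_{s_l}\le Cr^{l/2}$, and the bound persists throughout phase $l$. So \eqref{eq:key} holds, and the rest of both proofs is unchanged.
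\end{proof}

\section{Conclusion}

We have reduced Fercoq's convergence theorem to the estimate \eqref{eq:key}, which comes from nonexpansiveness and the subgradient inequality. The estimate also explains the condition $\delta r<1$: each change of step sizes costs a factor $\sqrt r$ in the bound on the gaps, while the safeguard gains a factor $\sqrt\delta$.

Two questions are not addressed by this argument:
\begin{itemize}
\item Like the original theorem, it concerns the gaps. It does not say whether the iterates themselves converge when the step sizes are unbounded.
\item It relies on the monotonicity of the residual within a phase. A substitute for this property would be needed to treat randomized methods such as PURE-CD in the same way.
\end{itemize}

\end{document}
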